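\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sharp Optimality Conditions for the Slide Loss\\ Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the support vector machine with the Slide loss ($\ell_s$-SVM), Li and Zhang proved that a local minimizer is proximal stationary, provided that no sample lies at the truncation threshold $v$ and that the proximal parameter $\gamma$ is below a bound computed from the minimizer. Both conditions involve the unknown solution. We give optimality conditions that do not. For every training set, local minimizers and proximal stationary points coincide for all but finitely many $v$. With $m$ samples, penalty $C$, lower threshold $\epsilon$ and $\theta=\gamma Cm/(1-\epsilon)^2\le1$, all global minimizers are proximal stationary with the prescribed parameter $\gamma$, except for a fraction at most $4\theta(2+\ln\min\{m,1/\theta\})$ of the thresholds. This bound needs no assumption on the data and is tight up to an absolute constant. Exceptional thresholds cannot be avoided: the unique global minimizer can fail to be proximal stationary, and testing local minimality at a prescribed threshold is coNP-complete. Finally, we give an alternating direction method of multipliers that adjusts the threshold slightly and converges to a local minimizer on every training set.
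\end{abstract}

\section{Introduction}
The support vector machine (SVM) of Cortes and Vapnik~\cite{cv} selects a classifying hyperplane by balancing its margin against a loss on the training samples. The usual hinge loss is unbounded, so a few outliers can dominate the solution. Truncating the loss limits their influence~\cite{wuliu,collobert,brooks}, but the training problem then becomes nonconvex, and the usual stationarity conditions no longer describe its minimizers.

Let $(\bm x_i,y_i)\in\R^n\times\{+1,-1\}$, $i\in[m]:=\{1,\dots,m\}$, be the training samples, and write $t_+:=\max\{t,0\}$. For $C>0$ and $0\le\epsilon<v\le1$, Li and Zhang~\cite{lz} studied the Slide loss
\[
\ell_s(t):=\min\Big\{1,\frac{(t-\epsilon)_+}{v-\epsilon}\Big\}
\]
and the associated problem $\ell_s$-SVM,
\begin{equation}\label{svm}
\min_{\bm z=(\bm w;b)}\ F_v(\bm z):=\frac12\|\bm w\|^2+C\sum_{i=1}^m\ell_s(u_i),\qquad u_i:=1-y_i(\langle\bm w,\bm x_i\rangle+b).
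\end{equation}
We call $v$ the \emph{threshold}. The choice $\epsilon=0$, $v=1$ gives the ramp loss.

The main theorem of Li and Zhang~\cite[Theorem 5]{lz} concerns proximal stationary points, which are defined by a fixed-point system with a parameter $\gamma>0$ (Definition~\ref{def:stat}). It says that every such point is a local minimizer. Conversely, a local minimizer with $u_i\neq v$ for all $i$ is proximal stationary for $\gamma\le\gamma^*$, where $\gamma^*$ is computed from its residuals $u_i$. The hypothesis and the range of $\gamma$ thus both depend on the point being sought. This matters because $1/\gamma$ is the penalty of the alternating direction method of multipliers (ADMM) and has to be chosen beforehand. Their convergence theorem~\cite[Theorem 8]{lz} identifies the limit of the iterates as proximal stationary, but does not show that a limit exists.

Proximal stationarity was used earlier for the $0/1$ loss by Wang et al.~\cite{l01}. For the ramp loss, the preprint of Wang, Shao and Xiu~\cite[Theorem 1]{wsx} states that global minimizers are proximal stationary when the data matrix has full column rank. For a model without bias, Suzumura et al.~\cite{suzumura} state that a local minimizer has no sample at the threshold. Remark~\ref{rem:counter} shows that both statements need a further hypothesis. Tian and So~\cite{ts22} identified the directional stationary points of the margin loss SVM as local minimizers and, under additional assumptions, computed them by a semi-proximal ADMM. More recently, Zhang, Xiu and Qi~\cite{zxq} related the local minimizers of the $0/1$ and ramp models, and Yang et al.~\cite{yang} obtained conditions of the same form as those of~\cite{lz} for a hybrid truncated loss. The standard global theory of nonconvex ADMM~\cite{lipong,wyz} uses smoothness and range conditions that \eqref{svm} does not satisfy in general; see~\cite{xie,fixed} for recent local and fixed-penalty results. We know of no earlier range of $\gamma$ for \eqref{svm} that is independent of both the solution and the data.

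Our approach is to let the threshold vary. Put
\begin{equation}\label{theta}
\theta:=\frac{\gamma Cm}{(1-\epsilon)^2}.
\end{equation}
We prove the following results.
\begin{itemize}
\item For every training set, the hypothesis $u_i\ne v$ holds automatically outside an explicit finite set of thresholds. We also determine the exact range of $\gamma$ for each local minimizer (Theorem~\ref{thm:local}).
\item Our main result is a sharp bound for a prescribed $\gamma$. Let $\beta$ be the fraction of thresholds $v\in(\epsilon,1]$ at which some global minimizer is not proximal stationary with parameter $\gamma$. For $m\ge60$ and $\theta\le1$,
\[
\frac{\theta}{72}\big(2+\ln\min\{m,1/\theta\}\big)\ \le\ \sup_{\text{training sets}}\beta\ \le\ 4\theta\big(2+\ln\min\{m,1/\theta\}\big)
\]
(Theorems~\ref{thm:main} and~\ref{thm:lower}). For example, $\gamma=(1-\epsilon)^2/(1000\,Cm)$ works for at least $96\%$ of the thresholds, whatever the dimension, scale or rank of the data.
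\item Unless $\mathrm{NP}=\mathrm{coNP}$, no multiplier condition checkable in polynomial time characterizes the local minimizers of all training sets at a prescribed threshold (Theorem~\ref{thm:hard}).
\item A modified ADMM with fixed penalty $1/\gamma$ converges on every training set to a proximal stationary point. From a start no worse than the best constant classifier, it moves the threshold by $O(\theta)$. A variant stops at an exact local minimizer after $O(m^2/\theta)$ hinge loss problems (Theorem~\ref{thm:conv}).
\end{itemize}

Section~\ref{sec:loss} collects the properties of the loss that we need. Section~\ref{sec:opt} proves the optimality conditions, and Section~\ref{sec:alg} treats the algorithm. Section~\ref{sec:ex} gives the examples behind the lower bound and the hardness result.

\section{Theoretical analysis for the $\ell_s$ loss function}\label{sec:loss}
This section describes the fixed points of the proximal operator and the dependence of the loss on its threshold. Throughout, $C>0$ and $\epsilon\in[0,1)$ are fixed, and
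\[
a:=1-\epsilon,\qquad \Delta:=v-\epsilon,\qquad \kappa:=C/\Delta,
\]
so that $C\ell_s(t)=\min\{\kappa(t-\epsilon)_+,C\}$. These formulas make sense for every $v>\epsilon$, and we allow $v>1$ unless stated otherwise. For $t\ne v$, the set $C\partial\ell_s(t)$ is $[0,\kappa]$ if $t=\epsilon$, is $\{\kappa\}$ if $\epsilon<t<v$, and is $\{0\}$ otherwise.

\begin{definition}[Proximal operator]
For $\gamma>0$, let $\Prox_{\gamma C\ell_s}(s):=\arg\min_t\{\gamma C\ell_s(t)+\frac12(t-s)^2\}$.
\end{definition}

The closed form in~\cite[Proposition 3]{lz} can be written as follows. Let
\begin{equation}\label{hingeprox}
p(s):=s-\min\{(s-\epsilon)_+,\gamma\kappa\},\qquad
\bar s:=\begin{cases}v+\gamma\kappa/2&\text{if }\gamma C\le2\Delta^2,\\ \epsilon+\sqrt{2\gamma C}&\text{if }\gamma C>2\Delta^2.\end{cases}
\end{equation}
Here $p$ is the proximal operator of $\gamma\kappa(\cdot-\epsilon)_+$. Then $\Prox_{\gamma C\ell_s}(s)$ equals $\{p(s)\}$ for $s<\bar s$, $\{p(s),s\}$ for $s=\bar s$, and $\{s\}$ for $s>\bar s$.

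\begin{proposition}\label{prop:fix}
The inclusion $t\in\Prox_{\gamma C\ell_s}(t+\gamma\alpha)$ is equivalent to the following:
\begin{itemize}
\item[(a)] for $\gamma C\le2\Delta^2$: \ $|t-v|\ge\gamma\kappa/2$ and $\alpha\in C\partial\ell_s(t)$;
\item[(b)] for $\gamma C>2\Delta^2$: \ $t\notin(\epsilon,\epsilon+\sqrt{2\gamma C})$, $\alpha\in C\partial\ell_s(t)$ and $\alpha\le\sqrt{2C/\gamma}$.
\end{itemize}
\end{proposition}
\begin{proof}
The solutions $(t,\alpha)$ are the pairs $(s,0)$ with $s\ge\bar s$ and the pairs $(p(s),(s-p(s))/\gamma)$ with $s\le\bar s$. In case (a) we have $\epsilon+\gamma\kappa\le\bar s$. The second family then consists of $(t,0)$ with $t\le\epsilon$, of $(\epsilon,\alpha)$ with $0\le\alpha\le\kappa$, and of $(t,\kappa)$ with $\epsilon\le t\le v-\gamma\kappa/2$. In case (b) we have $\bar s<\epsilon+\gamma\kappa$. The second family then consists of $(t,0)$ with $t\le\epsilon$ and of $(\epsilon,\alpha)$ with $0\le\alpha\le\sqrt{2C/\gamma}<\kappa$.
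\end{proof}

Proximal stationarity therefore requires a gap between the residuals and the threshold. The next proposition shows that such a gap appears when the threshold is optimized against a suitable penalty. For $\sigma,r,D>0$ define
\begin{equation}\label{psi}
\psi_{\sigma,r}(D):=\frac1{12\sigma}\Big(D^2+\frac{2r^3}{D}-3r^2\Big)=\frac{(D-r)^2(D+2r)}{12\sigma D}.
\end{equation}
This function is convex, vanishes at $D=r$, and tends to infinity as $D\to0$ or $D\to\infty$. Moreover,
\begin{equation}\label{psiprop}
\psi_{\sigma,r}(D)\ge\frac{(D-r)^2}{12\sigma},\qquad \psi_{\sigma,r}'(D)=\frac{D^3-r^3}{6\sigma D^2}.
\end{equation}

\begin{proposition}\label{prop:gap}
Let $h_1,\dots,h_m\ge0$, $\tau\ge0$ and $\varphi(D):=\psi_{\sigma,r}(D)+C\sum_i\min\{h_i/D,1\}$. If $\Delta^2>\sigma C$ and $\varphi(\Delta)\le\inf_{D>0}\varphi(D)+\tau$, then
\[
|h_j-\Delta|\ge\frac{\sigma\kappa}2-\frac{2\tau}{\kappa}\qquad\text{for all }j\in[m].
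\]
\end{proposition}
\begin{proof}
Put $t:=\sigma\kappa<\Delta$ and $\chi(D):=D(\varphi(D)-\varphi(\Delta))$. Then $\chi(\Delta)=0$ and $\chi(\Delta\pm t)\ge-\tau(\Delta\pm t)$. Up to an affine function of $D$, $\chi(D)$ equals $D^3/(12\sigma)+C\sum_i\min\{h_i,D\}$. Hence
\[
-2\tau\Delta\le\chi(\Delta+t)-2\chi(\Delta)+\chi(\Delta-t)=\frac{\Delta t^2}{2\sigma}-C\sum_i\big(t-|h_i-\Delta|\big)_+ .
\]
Keeping only the $j$th term of the sum and dividing by $C=\kappa\Delta$, we get $t-|h_j-\Delta|\le t/2+2\tau/\kappa$.
\end{proof}

\section{Optimality conditions for $\ell_s$-SVM}\label{sec:opt}
We use the notation of~\cite{lz}. The matrix $A$ has rows $y_i\bm x_i^\top$, and $B:=[A\ \bm y]$ has rows $B_i$. At a point $\bm z=(\bm w;b)$, sample $i$ has \emph{margin} $B_i\bm z$, and the residual vector is $\bm u=\bm u(\bm z):=\bm1-B\bm z$. We put $h_i=h_i(\bm z):=(u_i-\epsilon)_+$ and note that $|u_i-v|\ge|h_i-\Delta|$.

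\begin{definition}[\cite{lz}]\label{def:stat}
A point $\bm z$ is \emph{$\gamma$-stationary} if some $\bm\lambda\in\R^m$ satisfies
\begin{equation}\label{stat}
\bm w+A^\top\bm\lambda=\bm0,\qquad\langle\bm y,\bm\lambda\rangle=0,\qquad u_i\in\Prox_{\gamma C\ell_s}(u_i-\gamma\lambda_i)\quad(i\in[m]).
\end{equation}
It is \emph{proximal stationary} if it is $\gamma$-stationary for some $\gamma>0$.
\end{definition}

To a point $\bm z$ and a threshold $v$ we attach the index sets
\begin{gather*}
S:=\{i: u_i>v\},\qquad E:=\{i: u_i=v\},\qquad T:=\{i:\epsilon<u_i<v\},\\
I:=\{i: u_i=\epsilon\},\qquad O:=\{i: u_i<\epsilon\},
\end{gather*}
and the \emph{gap} $g:=\min_i|u_i-v|$. For $\Omega\subseteq[m]$ define the convex function
\[
G_\Omega(\bm z):=\frac12\|\bm w\|^2+\kappa\sum_{i\notin\Omega}h_i(\bm z)+C|\Omega| .
\]
Then $F_v=\min_\Omega G_\Omega$. Minimizing $G_\Omega$ is a convex quadratic program that is bounded below, so each $G_\Omega$, and hence $F_v$, attains its minimum. Taking $\bm w=\bm0$ and $b$ equal to the majority label shows that
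\begin{equation}\label{half}
\min F_v\le Cm/2 .
\end{equation}
For $J\subseteq E$, let $\mathcal M_J$ be the set of all $\bm\alpha\in[0,\kappa]^m$ such that
\begin{equation}\label{kkt}
\bm w=A^\top\bm\alpha,\quad\langle\bm y,\bm\alpha\rangle=0,\quad\alpha_i=\kappa\ \text{ on }T\cup J,\quad\alpha_i=0\ \text{ on }O\cup S\cup(E\setminus J).
\end{equation}
We write $\mathcal M:=\mathcal M_\emptyset$. The two equations in \eqref{kkt} imply
\begin{equation}\label{norm}
\|\bm w\|^2=\sum_{i\in I\cup T}\alpha_i(a-h_i)\qquad\text{for }\bm\alpha\in\mathcal M .
\end{equation}
Part (i) of the next lemma is the usual description of directional stationarity for a minimum of convex functions; compare~\cite{pra,ts22}.

\begin{lemma}\label{lem:kkt}
(i) A point $\bm z$ is a local minimizer of $F_v$ if and only if $\mathcal M_J\ne\emptyset$ for every $J\subseteq E$.

(ii) A local minimizer with $F_v(\bm z)\le Cm/2$ satisfies $|T|\le m\Delta/a$.
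\end{lemma}
\begin{proof}
(i) Near $\bm z$, the function $F_v$ is the minimum of the functions $G_{S\cup(E\setminus J)}$, $J\subseteq E$, and all of them equal $F_v$ at $\bm z$. So $\bm z$ is a local minimizer if and only if it minimizes each of them. The condition $\bm0\in\partial G_{S\cup(E\setminus J)}(\bm z)$ is exactly $\mathcal M_J\neq\emptyset$.

(ii) The claim is trivial for $\Delta>a$, so let $\Delta\le a$. By (i) and \eqref{norm}, $\|\bm w\|^2\ge\kappa\sum_{i\in T}(a-h_i)$. Therefore
\[
Cm\ge2F_v(\bm z)\ge\|\bm w\|^2+2\kappa\sum_{i\in T}h_i\ge\kappa a|T|.\qedhere
\]
\end{proof}

Let $\mathcal R$ be the set of all sums $\sum_{i\in K}c_i$, where the rows $B_i$, $i\in K$, are linearly independent and $\sum_{i\in K}c_iB_i$ is a row of $B$. The coefficients are determined by $K$ and that row, and $1\le|K|\le n+1$. Thus $\mathcal R$ depends only on the data, and $|\mathcal R|\le m^{n+2}$.

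For a local minimizer $\bm z$, put $h_*:=\min\{h_i:h_i>0\}$, $\alpha_*:=\min_{\bm\alpha\in\mathcal M}\|\bm\alpha\|_\infty$ and
\begin{equation}\label{gbar}
\bar\gamma(\bm z):=\begin{cases}2g\Delta/C&\text{if }g<\Delta,\\[2pt]
\min\{h_*^2/(2C),\ 2C/\alpha_*^2\}&\text{if }g\ge\Delta,\end{cases}
\end{equation}
with the conventions $\min\emptyset=\infty$ and $1/0=\infty$. Note that $\bar\gamma(\bm z)>0$ if and only if $E=\emptyset$.

\begin{theorem}[Local minimizers]\label{thm:local}
The following statements hold for every training set.
\begin{itemize}
\item[(i)] A point $\bm z$ is $\gamma$-stationary if and only if it is a local minimizer and $\gamma\le\bar\gamma(\bm z)$.
\item[(ii)] If $(1-v)/(1-\epsilon)\notin\mathcal R$, then for every $C>0$ the local minimizers of \eqref{svm} are exactly its proximal stationary points.
\item[(iii)] If $\bm z$ is $\gamma$-stationary, then $F_v(\bm z')\ge F_v(\bm z)+\frac12\|\bm w'-\bm w\|^2$ whenever $\|\bm u(\bm z')-\bm u(\bm z)\|_\infty\le\min\{\gamma\kappa/2,\Delta\}$.
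\end{itemize}
\end{theorem}
\begin{proof}
(i) If $\bm z$ is $\gamma$-stationary, Proposition~\ref{prop:fix} gives $E=\emptyset$ and $-\bm\lambda\in\mathcal M$, so $\bm z$ is a local minimizer by Lemma~\ref{lem:kkt}. It remains to find the admissible $\gamma$ for a given local minimizer, for which $\mathcal M\ne\emptyset$.

Case I: $g<\Delta$. Some $u_i$ lies in $(\epsilon,\epsilon+2\Delta)$, so Proposition~\ref{prop:fix}(b) excludes $\gamma C>2\Delta^2$. By Proposition~\ref{prop:fix}(a), the admissible values are those with $\gamma\kappa/2\le g$.

Case II: $g\ge\Delta$. Every $\gamma\le2\Delta^2/C$ is admissible by Proposition~\ref{prop:fix}(a). By Proposition~\ref{prop:fix}(b), a larger $\gamma$ is admissible if and only if $\sqrt{2\gamma C}\le h_*$ and $\alpha_*\le\sqrt{2C/\gamma}$. Since $h_*\ge2\Delta$ and $\alpha_*\le\kappa$, we have $\bar\gamma(\bm z)\ge2\Delta^2/C$, and the claim follows.

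(ii) By (i), it suffices to show that every local minimizer has $E=\emptyset$. Suppose that $j\in E$, and take $\bm\alpha\in\mathcal M$ and $\bm\alpha'\in\mathcal M_{\{j\}}$. Then $B^\top(\bm\alpha'-\bm\alpha)=\bm0$. The vector $\bm\alpha'-\bm\alpha$ is supported on $I\cup\{j\}$, and its $j$th entry is $\kappa$. Hence $B_j=\sum_{i\in K}c_iB_i$ for some $K\subseteq I$ indexing linearly independent rows. Multiplying by $\bm z$ gives $1-v=(1-\epsilon)\sum_{i\in K}c_i$, contrary to the hypothesis.

(iii) Proposition~\ref{prop:fix} gives $g\ge\min\{\gamma\kappa/2,\Delta\}$, so $F_v=G_S$ on the stated region. The function $G_S$ is minimized at $\bm z$, and it is the sum of $\frac12\|\bm w\|^2$ and a convex function. This gives the inequality.
\end{proof}

\begin{remark}\label{rem:local}
If the data are rational, then $\mathcal R\subset\mathbb Q$. If $B$ has full row rank, then $\mathcal R=\{1\}$ and no threshold is exceptional.

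Even outside the exceptional set, a single $\gamma$ need not serve all local minimizers. Take the samples $(R,+1)$ and $(-R,-1)$ on the line, and suppose that $\rho:=2\kappa R^2$ satisfies $1-v<\rho<1-(v+\epsilon)/2$. This condition is open in $v$. For $|b|<\rho-(1-v)$, the point $(2\kappa R;b)$ has $T=\{1,2\}$ and is a local minimizer by Lemma~\ref{lem:kkt}. Its gap tends to zero as $b$ approaches either end of this interval.
\end{remark}

We therefore turn to global minimizers, which a stationarity condition with a prescribed $\gamma$ should not exclude. Let $\mathcal B_\gamma$ be the set of $v\in(\epsilon,1]$ for which some global minimizer of $F_v$ is not $\gamma$-stationary. This set is semialgebraic, hence measurable. For subsets of $\R$ other than finite sets, $|\cdot|$ denotes Lebesgue measure.

\begin{theorem}[Global minimizers]\label{thm:main}
Let $\gamma>0$, and let $\theta$ be given by \eqref{theta}. The following statements hold for every training set.
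\begin{itemize}
\item[(i)] If $\theta\le1$, the Lebesgue measure of $\mathcal B_\gamma$ is at most
\[
4\theta\big(2+\ln\min\{m,1/\theta\}\big)(1-\epsilon).
\]
\item[(ii)] For every $v_0>\epsilon+\sqrt{\gamma C}$, there is a threshold $v\in[v_0,\,v_0+6\theta(1-\epsilon)]$ at which all global minimizers are $\gamma$-stationary.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the optimal value.} For $\Delta>0$ write $V(\Delta):=\min F_{\epsilon+\Delta}=W(C/\Delta)$, where
\[
W(\kappa):=\min_{\bm z}\Big\{\frac12\|\bm w\|^2+\sum_i\min\{\kappa h_i(\bm z),C\}\Big\}.
\]
The function $W$ is finite, concave and nondecreasing on $(0,\infty)$, and hence continuous. Let $H(\Delta)$ be its right derivative at $\kappa=C/\Delta$. Then $H$ is nonnegative and nondecreasing in $\Delta$.

Fix a global minimizer at $\Delta$. The expression in braces, evaluated at this point, majorizes $W$ and equals it at $\kappa$. Its right derivative there is $\sum_{i\in T}h_i$. By \eqref{half} and Lemma~\ref{lem:kkt}(ii),
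\begin{equation}\label{Hbound}
0\le H(\Delta)\le\Delta|T|\le m\Delta^2/a .
\end{equation}

\emph{Step 2: a set of good thresholds.} For every $r>0$, the function $V+\psi_{\gamma,r}$ attains its minimum on $(0,\infty)$. Let $\mathcal G$ be the set of all its minimizers as $r$ ranges over $(0,\infty)$. It is the projection of a closed subset of $(0,\infty)^2$, so it is $\sigma$-compact and measurable.

Let $\Delta\in\mathcal G$ belong to $r$, assume $\Delta^2>\gamma C$, and let $\bm z$ be any global minimizer of $F_{\epsilon+\Delta}$. For all $D>0$,
\[
F_{\epsilon+\Delta}(\bm z)+\psi_{\gamma,r}(\Delta)\le V(D)+\psi_{\gamma,r}(D)\le F_{\epsilon+D}(\bm z)+\psi_{\gamma,r}(D).
\]
Proposition~\ref{prop:gap} with $\sigma=\gamma$ and $\tau=0$ gives $g\ge\gamma\kappa/2$. By Lemma~\ref{lem:kkt}(i) and Proposition~\ref{prop:fix}(a), $\bm z$ is $\gamma$-stationary.

\emph{Step 3: the size of $\mathcal G$.} Let $\Delta\in\mathcal G$ belong to $r$, and regard $V+\psi_{\gamma,r}$ as a function of $\kappa$. At the minimizer, its left derivative is nonpositive and its right derivative is nonnegative. By concavity of $W$, the right derivative is at most the left one, so both vanish. By \eqref{psiprop}, the derivative of the penalty with respect to $\kappa$ is $(r^3-\Delta^3)/(6\gamma C)$. Using \eqref{Hbound} and $\gamma Cm/a=\theta a$, we obtain
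\begin{equation}\label{pi}
r^3=\pi(\Delta):=\Delta^3-6\gamma CH(\Delta),\qquad \Delta^2(\Delta-6\theta a)\le\pi(\Delta)\le\Delta^3 .
\end{equation}
In particular, $r\le\Delta$ and $\Delta^2(\Delta-r)\le\Delta^3-r^3\le6\theta a\Delta^2$. Taking $r=v_0-\epsilon$ and applying Step 2 proves (ii).

Every $r>0$ occurs, so $\pi$ maps $\mathcal G$ onto $(0,\infty)$. Let $\Delta_1<\Delta_2$ be points of $\mathcal G$ belonging to $r_1$ and $r_2$. Adding their two minimality inequalities gives $(r_1^3-r_2^3)(1/\Delta_1-1/\Delta_2)\le0$, so $r_1\le r_2$. Since $H$ is nondecreasing,
\[
0\le\pi(\Delta_2)-\pi(\Delta_1)\le\Delta_2^3-\Delta_1^3 .
\]
Thus $\pi$ is $1$-Lipschitz on $\mathcal G$ as a function of $\Delta^3$.

Let $D>6\theta a$. By \eqref{pi}, every $\Delta\in\mathcal G$ with $\Delta>D$ has $\pi(\Delta)>D^3-6\theta aD^2$. So the image of $\mathcal G\cap(0,D]$ contains $(0,D^3-6\theta aD^2]$. A $1$-Lipschitz map does not increase measure, whence $\int_{\mathcal G\cap(0,D]}3\Delta^2\,d\Delta\ge D^3-6\theta aD^2$. Equivalently,
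\[
\nu(D):=\int_{(0,D]\setminus\mathcal G}3\Delta^2\,d\Delta\le6\theta aD^2 .
\]
This also holds for $D\le6\theta a$, because $\nu(D)\le D^3$. For $0<L<a$, integration by parts gives
\begin{equation}\label{measure}
|(L,a]\setminus\mathcal G|=\int_L^a\frac{\nu'(D)}{3D^2}\,dD\le\frac{\nu(a)}{3a^2}+\int_L^a\frac{2\nu(D)}{3D^3}\,dD\le2\theta a\Big(1+2\ln\frac aL\Big).
\end{equation}

\emph{Step 4: thresholds close to $\epsilon$.} Suppose that $\theta<1/(4m)$, that is, $\gamma<a^2/(4Cm^2)$. We show that for $\Delta\le a/(2m)$ every global minimizer $\bm z$ is $\gamma$-stationary.

For $D<a/m$, Lemma~\ref{lem:kkt}(ii) gives $T=\emptyset$ at every global minimizer of $F_{\epsilon+D}$. By \eqref{Hbound}, $V$ is constant on $(0,a/m)$. For $\Delta<D<a/m$ we have $F_{\epsilon+D}(\bm z)\le F_{\epsilon+\Delta}(\bm z)=V(D)$. So $\bm z$ also minimizes $F_{\epsilon+D}$, and no $h_i(\bm z)$ lies in $(0,D)$. Letting $D\to a/m$, we find $h_*\ge a/m\ge2\Delta$, and hence $g\ge\Delta$.

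By \eqref{half} and \eqref{norm}, $\alpha_*\le\|\bm w\|^2/a\le Cm/a$. Now \eqref{gbar} gives $\bar\gamma(\bm z)\ge a^2/(2Cm^2)>\gamma$, and Theorem~\ref{thm:local}(i) applies.

\emph{Step 5: proof of (i).} Put $M:=\min\{m,1/\theta\}\ge1$. The bound is trivial for $\theta\ge1/8$, so assume $\theta<1/8$ and set
\[
L:=\max\{2\theta a,\ a/(2m)\}<a .
\]
Then $L^2\ge\theta a^2/m=\gamma C$ and $a/L\le2M$. By Step 2, the part of $\mathcal B_\gamma-\epsilon$ in $(L,a]$ is disjoint from $\mathcal G$. The part in $(0,L]$ has measure at most $2\theta a$: if $\theta\ge1/(4m)$ then $L=2\theta a$, and otherwise this part is empty by Step 4. By \eqref{measure}, the measure of $\mathcal B_\gamma$ is at most
\[
2\theta a+2\theta a\big(1+2\ln(2M)\big)\le4\theta a(2+\ln M).\qedhere
\]
\end{proof}

\section{Convergent Algorithm}\label{sec:alg}
Theorem~\ref{thm:main}(ii) finds a good threshold through the optimal value of a nonconvex problem. Since Proposition~\ref{prop:gap} tolerates an error $\tau$, the same gap can be produced by a local method. In this section we fix $\gamma>0$ and a target threshold $v_0=\epsilon+\Delta_0$ with $\Delta_0>\sqrt{2\gamma C}$.

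\subsection{Threshold Selection}
Write $\psi:=\psi_{2\gamma,\Delta_0}$ and define the merit function
\begin{equation}\label{merit}
\phi(\bm z):=\min_{D>0}\big\{F_{\epsilon+D}(\bm z)+\psi(D)\big\}.
\end{equation}
It satisfies $0\le\phi\le F_{v_0}$, and as an infimum of continuous functions it is upper semicontinuous. Every minimizer in \eqref{merit} is at least $\Delta_0$, because the expression in braces is strictly decreasing on $(0,\Delta_0]$.

The minimum is easy to compute. If $H_j$ is the sum of the $j$ smallest numbers $h_i(\bm z)$, then
\[
F_{\epsilon+D}(\bm z)=\frac12\|\bm w\|^2+C\min_{0\le j\le m}\{H_j/D+m-j\}.
\]
By \eqref{psiprop}, the best $D$ for a given $j$ is $(\Delta_0^3+12\gamma CH_j)^{1/3}$. So one sort and a comparison of $m+1$ candidates suffice.

A \emph{reset at $\hat{\bm z}$} chooses a minimizer $\Delta$ in \eqref{merit} for $\bm z=\hat{\bm z}$ and sets
\[
v:=\epsilon+\Delta,\quad\kappa:=C/\Delta,\quad\Omega:=\{i:h_i(\hat{\bm z})>\Delta\},\quad\mu:=\phi(\hat{\bm z}),\quad\tau:=\gamma\kappa^2/4 .
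\]
Minimizing $G_\Omega$ is then a step of the concave-convex procedure~\cite{collobert}. The next lemma shows that if this step makes little progress, its result is an exact local minimizer.

\begin{lemma}\label{lem:cert}
After a reset at $\hat{\bm z}$, let $\bm z^*$ minimize $G_\Omega$, and suppose that $\phi(\bm z^*)\ge\mu-\tau$.
\begin{itemize}
\item[(i)] At the threshold $v$, the point $\bm z^*$ has $S=\Omega$ and $g\ge\gamma\kappa/2$. It is $\gamma$-stationary, every $\bm\lambda\in-\mathcal M$ satisfies \eqref{stat}, and $F_v(\bm z^*)\le\mu$.
\item[(ii)] If $\mu\le Cm/2$ and $\Delta_0\ge a/m$, then $0\le v-v_0\le19\,\theta a$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $G_\Omega(\hat{\bm z})=F_v(\hat{\bm z})$, we have
\begin{equation}\label{chain}
\mu-\tau\le\phi(\bm z^*)\le F_v(\bm z^*)+\psi(\Delta)\le G_\Omega(\bm z^*)+\psi(\Delta)\le G_\Omega(\hat{\bm z})+\psi(\Delta)=\mu .
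\end{equation}
Thus $\Delta$ solves \eqref{merit} for $\bm z^*$ up to an error $\tau$. Proposition~\ref{prop:gap} with $\sigma=2\gamma$ gives $|h_i(\bm z^*)-\Delta|\ge\gamma\kappa/2$ for all $i$. It also follows from \eqref{chain} that
\[
\tau\ge G_\Omega(\bm z^*)-F_v(\bm z^*)=\sum_{i\in(\Omega\setminus S)\cup(S\setminus\Omega)}\kappa\,|h_i(\bm z^*)-\Delta| .
\]
Each term of this sum is at least $2\tau$, so $S=\Omega$. As $\bm z^*$ minimizes $G_S$ and $E=\emptyset$, we have $\mathcal M\ne\emptyset$. The remaining claims follow from Proposition~\ref{prop:fix}(a) and \eqref{chain}.

(ii) Put $t:=\gamma\kappa/2$ and $D:=\Delta-t$. We claim that $D-\Delta_0\le\gamma\kappa(6+12|T|)$, and we may assume $D>\Delta_0$. By (i), $h_i(\bm z^*)\le D$ for $i\in T$, so $F_{\epsilon+D}(\bm z^*)-F_v(\bm z^*)\le\kappa t|T|$. Convexity of $\psi$, \eqref{psiprop} and \eqref{chain} give
\[
\frac{t(D-\Delta_0)}{12\gamma}\le t\psi'(D)\le\psi(\Delta)-\psi(D)\le\tau+\kappa t|T|=\kappa t\Big(\frac12+|T|\Big),
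\]
which proves the claim. By the hypotheses and Lemma~\ref{lem:kkt}(ii), both $1$ and $|T|$ are at most $m\Delta/a$. Hence
\[
\Delta-\Delta_0\le\gamma\kappa\Big(\frac{13}2+12|T|\Big)\le\frac{19\gamma Cm}{a}=19\,\theta a.\qedhere
\]
\end{proof}

\subsection{ADMM Framework}
Between resets we apply ADMM, with penalty $1/\gamma$ and dual step $\eta\in(0,\frac{1+\sqrt5}2)$, to the convex problem
\begin{equation}\label{convex}
\min_{\bm z,\bm u}\ \frac12\|\bm w\|^2+\kappa\sum_{i\notin\Omega}(u_i-\epsilon)_+\quad\text{s.t.}\quad\bm u+B\bm z=\bm1 .
\end{equation}
Let $\Sigma:=\operatorname{diag}(1,\dots,1,0)$ and $\bm s^k:=\bm1-B\bm z^k-\gamma\bm\lambda^k$. With $p$ from \eqref{hingeprox}, the updates are
\begin{equation}\label{admm}
\begin{aligned}
u_i^{k+1}&=s_i^k\quad(i\in\Omega),\qquad u_i^{k+1}=p(s_i^k)\quad(i\notin\Omega),\\
\bm z^{k+1}&=(\gamma\Sigma+B^\top B)^{-1}B^\top(\bm1-\bm u^{k+1}-\gamma\bm\lambda^k),\\
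\bm\lambda^{k+1}&=\bm\lambda^k+\frac\eta\gamma\big(\bm u^{k+1}+B\bm z^{k+1}-\bm1\big).
\end{aligned}
\end{equation}
The matrix $\gamma\Sigma+B^\top B$ is positive definite for all data, since $\bm w=\bm0$ and $B\bm z=\bm0$ force $b=0$. Resets do not change it, so it is factorized only once. Algorithm~\ref{alg} states the method. Unlike the method of~\cite{lz}, it uses no working set.

\begin{algorithm}[ht]
\caption{ADMM with threshold resets}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $C$, $\epsilon$, $v_0$, $\gamma$, $\eta$ and a starting pair $(\bm z^0,\bm\lambda^0)$.
\STATE Reset at $\bm z^0$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $(\bm u^{k+1},\bm z^{k+1},\bm\lambda^{k+1})$ by \eqref{admm}.
\STATE If $\phi(\bm z^{k+1})<\mu-\tau$, reset at $\bm z^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{exact variant} takes $\bm z^{k+1}$ in line 4 to be any minimizer of $G_\Omega$, which amounts to solving one hinge loss SVM. It stops the first time the test in line 5 fails.

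\subsection{Convergence Analysis}
We use the following special case of the convergence theorem for convex ADMM~\cite[Theorem B.1]{fpst}. Suppose that the problem $\min\{f(\bm u)+\frac12\bm z^\top\Sigma\bm z:\bm u+B\bm z=\bm1\}$ has a solution, where $f$ is finite and convex, $\Sigma$ is positive semidefinite and $\gamma\Sigma+B^\top B$ is positive definite. Then, from any starting point, ADMM with penalty $1/\gamma$ and dual step in $(0,\frac{1+\sqrt5}2)$ converges to a solution and a Lagrange multiplier.

\begin{theorem}\label{thm:conv}
Let $\Delta_0>\sqrt{2\gamma C}$. The following statements hold for every training set and every starting pair.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg} makes finitely many resets, and the whole sequence $(\bm z^k,\bm u^k,\bm\lambda^k)$ converges. Its limit $(\bm z^*,\bm u(\bm z^*),\bm\lambda^*)$ satisfies \eqref{stat} at the final threshold $v$. In particular, $\bm z^*$ is a local minimizer of $F_v$. Moreover, $F_v(\bm z^*)\le F_{v_0}(\bm z^0)$.
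\item[(ii)] The exact variant stops at a point $\bm z^*$ that is $\gamma$-stationary at its final threshold $v$, and $F_v(\bm z^*)\le F_{v_0}(\bm z^0)$.
\item[(iii)] Suppose that $F_{v_0}(\bm z^0)\le Cm/2$, $a/m\le\Delta_0\le a$ and $\theta\le1/12$. Then both methods make at most $1+8m^2/\theta$ resets and end with $0\le v-v_0\le19\,\theta(1-\epsilon)$. The exact variant solves at most $1+8m^2/\theta$ hinge loss problems.
\end{itemize}
\end{theorem}
\begin{proof}
Put $F^0:=F_{v_0}(\bm z^0)$. In both methods $\mu$ is nonnegative, starts at a value at most $F^0$, and decreases at each later reset by more than the preceding value of $\tau$. At every reset $\psi(\Delta)\le\mu\le F^0$, so \eqref{psiprop} gives
\[
\Delta\le\bar\Delta:=\Delta_0+\sqrt{24\gamma F^0},\qquad\tau\ge\frac{\gamma C^2}{4\bar\Delta^2}.
\]
Hence there are at most $1+4F^0\bar\Delta^2/(\gamma C^2)$ resets.

(i) After the last reset, the iteration is ADMM for one fixed problem \eqref{convex}. It converges to a solution $(\bm z^*,\bm u(\bm z^*))$ and a multiplier $\bm\lambda^*$, and $\bm z^*$ minimizes $G_\Omega$. The test in line 5 fails from then on, so $\phi(\bm z^*)\ge\limsup_k\phi(\bm z^k)\ge\mu-\tau$. Lemma~\ref{lem:cert}(i) gives $S=\Omega$ and $E=\emptyset$. The optimality conditions of \eqref{convex} then say that $-\bm\lambda^*\in\mathcal M$. The claims follow from Lemma~\ref{lem:cert}(i) and Theorem~\ref{thm:local}(i).

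(ii) The exact variant solves one convex problem per reset, so it stops. Its last iterate satisfies the hypotheses of Lemma~\ref{lem:cert}.

(iii) Here $\bar\Delta\le a+a\sqrt{12\theta}\le2a$, so $4F^0\bar\Delta^2/(\gamma C^2)\le8ma^2/(\gamma C)=8m^2/\theta$. The bound on $v-v_0$ is Lemma~\ref{lem:cert}(ii).
\end{proof}

The descent property excludes trivial outputs. For $v\le1$, the best constant classifier has value $Cm_0$, where $m_0$ is the size of the smaller class. So if $F_{v_0}(\bm z^0)<Cm_0$ and the final threshold is at most $1$, then $\bm w^*\ne\bm0$.

\section{Worst-Case Examples}\label{sec:ex}
This section shows that the bound of Theorem~\ref{thm:main} is tight and that exceptional thresholds cannot be avoided.

\textbf{A one-dimensional training set.} Fix an integer $N\ge1$ and let $R:=a/(2\sqrt{CN})$. For each label $y=\pm1$, take at least $4N$ copies of the sample $(yR,y)$, called \emph{anchors}, and the $N$ \emph{grid samples} $(yR(1-j/N),y)$, $j\in[N]$. At $\bm z^\circ:=(a/R;0)$, the anchors have $h_i=0$ and the grid samples have $h_i=ja/N$.

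\begin{lemma}\label{lem:ex}
For $a/N\le\Delta\le a$, the point $\bm z^\circ$ is the unique global minimizer of $F_v$ and its only local minimizer with $w\ne0$.
\end{lemma}
\begin{proof}
Let $(w;b)$ be a local minimizer with $w\neq0$, and take $\bm\alpha\in\mathcal M$. Then $w=\sum_i\alpha_i|x_i|>0$, and the multipliers of the two classes have the same sum $\Lambda>0$. A positive multiplier requires a margin in $(1-v,a]$. The anchors have margins $wR\pm b$, which are the largest in their classes, so both exceed $1-v$.

Suppose that one anchor margin is less than $a$. Those anchors lie in $T$, so $\Lambda\ge4N\kappa$ and $w\ge4N\kappa R\ge4NCR/a=a/R$. The two anchor margins add up to $2wR\ge2a$, so the other one exceeds $a$. In that class only grid samples can have positive multipliers. This gives $\Lambda\le N\kappa$, a contradiction.

Thus both anchor margins are at least $a$. Suppose that one exceeds $a$, so that $wR>a$. The grid margins in that class are more than $a/N$ apart, so at most $N\Delta/a+1\le2N\Delta/a$ of them lie in $(1-v,a]$. Then $\Lambda\le2NC/a$ and $w\le2\Lambda R\le a/R$, again a contradiction. So both anchor margins equal $a$, and $(w;b)=\bm z^\circ$.

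Finally, $F_v(\bm z^\circ)\le2NC+2NC=4NC$. A point with $w=0$ gives one whole class a margin at most $0\le1-v$, so its value is at least $5NC$. Every global minimizer therefore has $w\ne0$ and equals $\bm z^\circ$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:lower}
For all $m\ge60$, $C>0$ and $\epsilon\in[0,1)$, there is a training set of $m$ samples in $\R$ with the following properties.
\begin{itemize}
\item[(i)] For every $\gamma$ with $\theta\le1$, there is a set of thresholds in $(\epsilon,1]$ of measure at least
\[
\frac{\theta}{72}\big(2+\ln\min\{m,1/\theta\}\big)(1-\epsilon)
\]
at which no global minimizer is $\gamma$-stationary and every $\gamma$-stationary point has $w=0$.
\item[(ii)] If $\theta>12$, the same holds at every $v\in[\epsilon+12(1-\epsilon)/m,\,1]$.
\end{itemize}
\end{theorem}
\begin{proof}
Use the training set above with $N:=\lfloor m/10\rfloor$, adding the remaining samples as anchors. Then $m\le12N$. Let $a/N\le\Delta\le a$. By Lemma~\ref{lem:ex}, it suffices to show that $\bm z^\circ$ is not $\gamma$-stationary. Its gap is at most the distance from $\Delta$ to $\{ja/N:j\in[N]\}$, so $g\le a/(2N)<\Delta$. By Theorem~\ref{thm:local}(i), $\bm z^\circ$ is not $\gamma$-stationary whenever this distance is less than $\gamma C/(2\Delta)$.

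If $\theta>12$, then $\gamma C/(2\Delta)\ge\theta a/(2m)>a/(2N)$. Since $a/N\le12a/m$, this proves (ii).

For (i), consider the interval $(j-1)a/N\le\Delta\le ja/N$, where $2\le j\le N$. On it, $\gamma C/(2\Delta)\ge\theta a/(24j)$. Counting both ends, the failing values of $\Delta$ in this interval have measure at least $\min\{a/N,\theta a/(12j)\}$. The minimum is the second term once $j\ge j_0:=\max\{2,\lceil\theta N/12\rceil\}$. Since $j_0\le\max\{2,\theta N/8\}$, the total measure is at least
\[
\frac{\theta a}{12}\sum_{j=j_0}^N\frac1j\ge\frac{\theta a}{12}\ln\frac{N+1}{j_0}\ge\frac{\theta a}{12}\ln\min\Big\{\frac m{20},\frac8\theta\Big\}.
\]
It remains to note that $\ln(m/20)\ge(2+\ln m)/6$ for $m\ge60$, and that $\ln(8/\theta)\ge2+\ln(1/\theta)$.
\end{proof}

By part (ii), a method whose limits are $\gamma$-stationary needs, in the worst case, a penalty $1/\gamma$ of order at least $Cm/(1-\epsilon)^2$ to return a nonconstant classifier at these thresholds. Algorithm~\ref{alg} with a fixed small $\theta$ has a penalty of this order.

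\begin{remark}\label{rem:counter}
Take $\epsilon=0$, $v=1$, $N=1$ and $C=1/4$. The training set consists of four copies each of $(1,+1)$ and $(-1,-1)$, together with $(0,+1)$ and $(0,-1)$. The matrix $B$ has full column rank. The unique global minimizer $(1;0)$ has two samples at the threshold, so it is not proximal stationary for any $\gamma$. Hence the hypothesis $u_i\ne v$ of~\cite[Theorem 5]{lz} cannot simply be deleted, and Theorem 1 of the preprint~\cite{wsx} fails as stated. Since $b=0$, the same point is optimal for the ramp model without bias in~\cite{suzumura} with the linear kernel.
\end{remark}

\textbf{Complexity at a prescribed threshold.} One might look for a different multiplier condition that is exact at every threshold. The last result rules out any such condition that can be checked in polynomial time, unless $\mathrm{NP}=\mathrm{coNP}$. Hardness of testing local minimality is known for general piecewise affine functions~\cite{ts25,ye}. Our proof embeds in \eqref{svm} the zonotope containment problem, whose hardness is due to Kulmburg and Althoff~\cite{ka}. The use of graph cuts for that problem follows Froese, Grillo and Skutella~\cite{fgs}.

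\begin{theorem}\label{thm:hard}
Fix rational numbers $C>0$ and $0\le\epsilon<v\le1$. Given a rational training set and a rational point $\bm z$, it is coNP-complete to decide whether $\bm z$ is a local minimizer of \eqref{svm}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:kkt}(i), a set $J$ with $\mathcal M_J=\emptyset$ certifies a negative answer, and it can be checked by linear programming. So the problem is in coNP.

For hardness, take a graph with vertex set $[d]$ and edge set $\mathcal E$, and an integer $0\le k\le d^2$. It is coNP-hard to decide whether every cut has at most $k$ edges. For $\bm\xi=(\xi_0,\dots,\xi_{d+1})$ consider the inequality
\begin{equation}\label{cut}
k|\xi_0-\xi_{d+1}|+d\sum_{i=1}^d\big(|\xi_i-\xi_0|+|\xi_i-\xi_{d+1}|\big)\ \ge\ d^2|\xi_0-\xi_{d+1}|+\sum_{ij\in\mathcal E}|\xi_i-\xi_j| .
\end{equation}
Since $|\xi_i-\xi_j|=\int|1_{\xi_i>t}-1_{\xi_j>t}|\,dt$, it holds for all $\bm\xi$ if and only if it holds for all $0/1$ vectors. For a $0/1$ vector with $\xi_0=\xi_{d+1}$ it holds because all degrees are less than $d$. For $\xi_0\ne\xi_{d+1}$ it says that the corresponding cut has at most $k$ edges. So it is coNP-hard to decide whether \eqref{cut} holds for all $\bm\xi$.

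Write \eqref{cut} as $Z(\bm\xi)\ge0$, where
\[
Z(\bm\xi):=\sum_{\bm p\in\mathcal P}|\langle\bm p,\bm\xi\rangle|-\sum_{\bm q\in\mathcal Q}|\langle\bm q,\bm\xi\rangle|
\]
and $\mathcal P,\mathcal Q$ are lists of integer vectors of total length $L=O(d^2)$. Let $\omega$ be the least positive integer with $\omega^2\ge8a\kappa L$, and let $K:=\lceil\omega^2/(a\kappa)\rceil$. For each label $y=\pm1$, create samples $(\bm x,y)$ with
\[
y\bm x=\Big(\frac a\omega,\bm0\Big)\ \ (K\text{ copies}),\qquad
y\bm x=\Big(\frac a\omega,\pm\bm p\Big)\ \ (\bm p\in\mathcal P),\qquad
y\bm x=\Big(\frac{1-v}\omega,\pm\bm q\Big)\ \ (\bm q\in\mathcal Q),
\]
using both signs. This training set has polynomial size. At $\bm z:=((\omega,\bm0);0)$, the first two groups lie in $I$ and the third lies in $E$.

Perturb $\bm z$ by a small vector $((\omega t,\bm\xi);s)$, and put $e_y:=at+ys$. The objective changes by $\frac12(\omega^2t^2+\|\bm\xi\|^2)+\Gamma_1+\Gamma_2$, where
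\begin{align*}
\Gamma_1&:=\sum_{y=\pm1}\Big(\frac{\omega^2}{2a}e_y+\kappa K(-e_y)_+\Big),\\
\Gamma_2&:=\kappa\sum_{y,\pm,\bm p}\big(-e_y\pm\langle\bm p,\bm\xi\rangle\big)_+-\kappa\sum_{y,\pm,\bm q}\big((1-v)t+ys\pm\langle\bm q,\bm\xi\rangle\big)_+ .
\end{align*}
The sum $\Gamma_1+\Gamma_2$ is positively homogeneous of degree one, so $\bm z$ is a local minimizer if and only if $\Gamma_1+\Gamma_2\ge0$ everywhere.

For $t=s=0$ this sum equals $2\kappa Z(\bm\xi)$. In general, the choice of $K$ and $\omega$ gives
\[
\Gamma_1\ge\frac{\omega^2}{2a}\big(|e_1|+|e_{-1}|\big)\ge4\kappa L\big(a|t|+|s|\big).
\]
Each of the $4L$ terms of $\Gamma_2$ differs from its value at $t=s=0$ by at most $\kappa(a|t|+|s|)$, because $0\le1-v\le a$. Hence $\Gamma_1+\Gamma_2\ge2\kappa Z(\bm\xi)$ everywhere. So $\bm z$ is a local minimizer if and only if \eqref{cut} holds for all $\bm\xi$.
\end{proof}

\section{Conclusion}
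For every training set, proximal stationarity characterizes the local minimizers of $\ell_s$-SVM at all but finitely many thresholds. A proximal parameter that is a small multiple of $(1-\epsilon)^2/(Cm)$ retains all global minimizers at most thresholds, and the worst-case fraction of failures is determined up to an absolute constant. Allowing the threshold to move slightly also yields an ADMM that converges without assumptions on the data or the iterates. We do not claim convergence of the working-set method of~\cite{lz} at a fixed threshold, and we have not tested Algorithm~\ref{alg} numerically.

Varying one parameter to remove degeneracy has precedents. Bolte, Hochart and Pauwels~\cite{bhp} obtained constraint qualifications for all but finitely many values of a scalar perturbation, and the isolation lemma~\cite{mvv} uses random weights to separate an optimum from its competitors. Step 3 in the proof of Theorem~\ref{thm:main} is a weighted one-dimensional form of the contact set argument in Jensen's lemma for semiconvex functions~\cite[Lemma A.3]{cil}.

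\end{document}
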